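# Priority Based Synchronization Can Make Learning in Games Doubly Exponentially Slower

Claude

*Autonomous unpublished manuscript*

**Abstract.** Priority based synchronization lets uncoupled agents in a potential game change their actions in the same round, and it is known to preserve the stochastically stable states of log-linear learning. That guarantee concerns vanishing noise. We ask how small the noise must be before it takes effect, and show that for $n$ agents with binary actions and integer payoffs the worst-case answer is $2^{-\Theta(n)}$. We construct games with bounded degree and bounded payoffs in which asynchronous learning with noise $\epsilon$ comes within $\epsilon n$ of the optimal potential in $n^{O(1/\epsilon)}$ rounds. From a suitable initial profile, the synchronous version remains on average $\Omega(n)$ below the optimum for $\exp(2^{n/40})$ rounds, whatever noise is used. Unless $\epsilon<2^{-n/40}$, this loss is permanent. The cause is a ratchet effect created by the competition for priority. The same effect can cost a constant fraction of the optimal value in graph coverage.

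## I. Introduction

Log-linear learning and its variants are standard tools for steering a team of agents to the maximizers of a potential function [2], [3]. They are usually justified by stochastic stability [4]: as the noise vanishes, the stationary distribution concentrates on the maximizers. These algorithms update one agent per round, and unrestricted simultaneous updates can change the long-run behavior (e.g., [3], [5], [6]). Koochakzadeh and Yazıcıoğlu [1] proposed a way around this difficulty. The agents who intend to move draw random priorities, and each moves if it outranks the agents coupled to it. They proved that the stochastically stable states are unchanged, and they observed faster convergence in simulations of graph coverage.

In this paper, we ask how small the noise $\epsilon$ must be for this synchronous algorithm to perform well. For the asynchronous algorithm, the Gibbs form of the stationary distribution settles the question. With binary actions, the stationary potential is within $\epsilon n\log 2$ of the optimum in expectation, and finite-time guarantees are also available [7]. For the synchronous algorithm we prove the following.

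- There is one sequence of bounded-degree games on which asynchronous learning reaches any fixed accuracy per agent in polynomial time, while the synchronous version needs doubly exponential time for *every* choice of the noise (Theorem 3.6).
- In these games, the stationary loss is $\Omega(n)$ for all $\epsilon\ge 2^{-n/40}$. Conversely, $\epsilon\le c/(n2^n)$ suffices in every binary game with an integer potential (Theorem 3.7).
- Exponentially small noise is also needed in the graph coverage game, with the algorithm and couplings used in [1] (Theorem 4.1).

We know of no published fixed-noise analysis of the algorithm of [1]. The robustness bound in [7] does not cover it, since that bound needs a transition matrix exponentially close to the asynchronous one. The closest related algorithm is the LubyGlauber sampler of Feng, Sun and Yin [8], in which all agents draw priorities regardless of their intentions. On a fixed coupling graph, that rule preserves the Gibbs distribution exactly. The couplings in Theorem 3.6 are also fixed, so the failure comes from letting only the would-be movers compete.

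Several ideas behind our constructions come from statistical physics. Landauer [9] and Maes and Netočný [10] showed that kinetic factors can reorder the stationary probabilities of an irreversible system. Sawtooth potentials are the standard way of turning such factors into a drift [11], and Bennett [12] described reversible computations driven by a small drift. In our setting the kinetic factors cannot be chosen, since the algorithm dictates them. The drift must also survive the errors that bounded payoffs allow.

Section II fixes the setting, and Section III contains the main results. Section IV treats graph coverage, and Section V closes with limitations.

## II. Preliminaries

### A. Games

We consider finite potential games with $n$ agents, action space $A$, utilities $U_i$ and potential $\phi$. Thus a unilateral move by agent $i$ changes $U_i$ and $\phi$ by the same amount. The *loss* of a profile is
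$$H(a)=\max\phi-\phi(a).$$
A game is *binary* if $A=\{0,1\}^n$ and both actions are always feasible. We write $a^i$ for the profile obtained from $a$ by switching agent $i$.

**Definition** *(Local Game)*: A binary game is local if $H$ is a sum of bounded integer-valued terms, each term involves at most three agents, and each agent occurs in a bounded number of terms. The bounds are absolute constants. The utility $U_i$ is minus the sum of the terms involving $i$.

**Definition** *(Valid Couplings [1])*: A coupling specifies, for each profile $a$, a symmetric relation on the agents. It is valid if, whichever feasible action agent $i$ takes, feasible moves of the agents not coupled to $i$ change neither its utility nor its feasible actions.

In a binary game, $i$ and $j$ *interact* at $a$ if $H(a)-H(a^i)-H(a^j)+H(a^{ij})\ne0$. Every valid coupling couples interacting agents. In a local game, the *natural coupling* couples the agents that share a term, and it is valid.

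### B. Learning Algorithms

Write $\beta=1/\epsilon$. In a binary game, an agent whose switch would change $H$ by $\Delta$ *intends* to switch with probability $q(-\beta\Delta)$. Here $q:\mathbb R\to(0,1]$ is any nondecreasing function with $q(x)=e^xq(-x)$. Log-linear learning has $q(x)=1/(1+e^{-x})$, and binary log-linear learning (BLLL) has a constant multiple of this function. Metropolis learning has $q(x)=\min(1,e^x)$.

In the *asynchronous algorithm*, one uniformly chosen agent per round carries out its intention. Its stationary distribution is $\mu(a)\propto e^{-\beta H(a)}$.

In the *synchronous algorithm* [1, Alg. 2], all agents form their intentions independently. An agent who intends to move becomes *active* with probability $1-\kappa$, where $\kappa\in(0,1)$ is the inertia. Active agents draw independent uniform priorities, and an active agent moves if it outranks all active agents coupled to it. We denote the stationary distribution by $\mu'$.

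We fix $q$ and $\kappa$. The letters $c$ and $C$ denote positive constants that depend only on $q$ and $\kappa$ and may change from line to line. Agents are active independently, each with probability $p(\Delta)=(1-\kappa)q(-\beta\Delta)$ for its own $\Delta$. In particular, each is inactive with probability at least $\kappa$, and
$$ce^{-\beta\Delta}\le p(\Delta)\le e^{-\beta\Delta}\quad(\Delta\ge0),\qquad p(\Delta)\ge c\quad(\Delta\le 0).\tag{1}$$
We measure performance by the *average loss*
$$\bar H_t=\frac1t\sum_{s=0}^{t-1}\mathbb E\,H(a(s)),$$
which converges to the expected stationary loss as $t\to\infty$.

### C. Markov Chains

We use three standard facts about finite irreducible chains. See [13] for F1 and F2, and [14] for F3.

**F1.** Consider a birth-and-death chain on $\{0,\dots,N\}$ with reversible measure $\nu$ and upward probabilities $f_s$. The expected time from $s$ to $s+1$ is $\sum_{r\le s}\nu_r/(\nu_sf_s)$. Started at $N$, the chain is at $s$ at any given time with probability at most $\nu_s/\nu_N$.

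**F2.** Let $P$ be reversible for $\mu$, and join each ordered pair of states $(x,y)$ by a path of length at most $n$. Suppose that for every transition $(z,z')$, the sum of $\mu(x)\mu(y)$ over the paths using it is at most $\varrho\,\mu(z)P(z,z')$. Then after $s$ steps, the lazy chain $(I+P)/2$ is within $e^{-s/(2n\varrho)}/\min\mu$ of $\mu$ in total variation.

**F3.** The stationary probability of a state is proportional to the sum, over spanning trees directed toward it, of the product of the transition probabilities on the tree.

## III. Main Results

We first quantify the bias that priorities introduce. We then amplify it with two constructions, which together cover all noise levels down to $2^{-\Omega(n)}$.

### A. The Bias Created by Priorities

A move that raises the loss is rarely intended. When it is, it must often beat a competing move, whereas that competitor rarely has to beat it. Each uphill step therefore pays a toll that is almost independent of its size. As a result, climbing by 2 once is easier than climbing by 1 twice. To make this precise, let
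$$w(\Delta)=\frac{p(\Delta)}{1-p(\Delta)/2}.$$

**Lemma 3.1.** *(a) Suppose that only two agents can be active, that they are coupled, and that their switches would change $H$ by $\Delta$ and $\Delta'$. Then they switch with probabilities $Dw(\Delta)$ and $Dw(\Delta')$, for a common $D\in[1/4,1]$.*

*(b) There are constants $\gamma,\beta_0>0$ with the following property. Let $\beta\ge\beta_0$, and let $\Delta_1,\dots,\Delta_r\in\{-1,0,1,2\}$ have sum at most $B$, where $B\ge0$. If at least $K$ of them equal 2, then*
$$\prod_{k=1}^r\frac{w(-\Delta_k)}{w(\Delta_k)}\le e^{(\beta+1)B-\gamma K}.\tag{2}$$

*Proof.* (a) The first agent switches with probability $p(\Delta)(1-p(\Delta')/2)$, and symmetrically for the second. Take $D=(1-p(\Delta)/2)(1-p(\Delta')/2)$.

(b) The function
$$\Lambda(\Delta)=\log\frac{w(-\Delta)}{w(\Delta)}=\beta\Delta+\log\frac{1-p(\Delta)/2}{1-p(-\Delta)/2}$$
is odd. For $\Delta>0$, the last summand lies in $[0,\log2]$. As $\beta\to\infty$, it tends to
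$$\theta=-\log\big(1-\tfrac12(1-\kappa)\sup q\big)>0.$$
Hence $\Lambda(2)\le2\Lambda(1)-\gamma$ for large $\beta$, where $\gamma=\theta/2$. It follows that $\sum_k\Lambda(\Delta_k)\le\Lambda(1)\sum_k\Delta_k-\gamma K$. Since $0\le\Lambda(1)\le\beta+1$, this gives (2). ∎

### B. Moderate Noise: A Game on a Tree

In the first game, tokens earn a reward on the leaves of a tree. The bias carries them toward the root, and they annihilate when they meet.

Let $d\ge6$, $M=2^d$ and $L=5M$. Take a rooted tree with its root at height $L$ and all its leaves at height 0. Vertices at the heights $5j^2$, $1\le j\le d$, have two children, and all other non-leaves have one. There are $M$ leaves, and the number of edges is at most
$$L+\sum_{j=1}^d5(2j-1)2^{d-j+1}\le35M.$$

The agents are the edges, each with an action $a_e\in\{0,1\}$. For a vertex $v$, let $x_v=\sum_{e\ni v}a_e \bmod 2$. We say that $v$ holds a *token* if $x_v=1$. Switching an edge *creates* two tokens, *moves* one, or *annihilates* two, according to whether zero, one or two of its endpoints are occupied.

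Let $\sigma(h)=0,0,2,1,0$ for $h\equiv0,1,2,3,4\pmod5$. Let $h_v$ be the height of $v$, and let $u^+$ be the parent of a leaf $u$. Define
$$H=\sum_{v\text{ non-leaf}}\big(6+\sigma(h_v)\big)x_v+\sum_{u\text{ leaf}}\big(1-x_u+14\,x_ux_{u^+}\big).\tag{3}$$
Every even set of vertices is the token set of some profile. Thus $\min H=0$, attained when the tokens are exactly on the leaves. The game is local, and the natural coupling couples the edges that share an endpoint. A creation raises $H$ by at least 12, and an annihilation lowers it.

**Theorem 3.2.** *If $\beta_0\le\beta\le\gamma L/72$, then the synchronous algorithm with the natural coupling, started at $a=0$, satisfies $\bar H_t\ge(1-Ce^{-\beta})M$ for all $t\ge1$.*

*Proof. Step 1: a lone token.* Consider a token at a non-leaf vertex, with no other token within distance two. Suppose that only the edges at this vertex can be active. We call this a *lone* token.

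Put $\Delta_0=7$ and $\Delta_h=\sigma(h+1)-\sigma(h)$ for $h\ge1$. At height $1\le h<L$, a lone token changes $H$ by $\Delta_h$ if it moves up and by $-\Delta_{h-1}$ if it moves down. The ratio of its probabilities of moving down and up is
$$\lambda_h=k_h\,\frac{w(-\Delta_{h-1})}{w(\Delta_h)},$$
where $k_h$ is the number of children. For $k_h=1$ this is Lemma 3.1(a). For $k_h=2$ we have $\Delta_{h-1}=\Delta_h=0$, so the three edges are symmetric.

Let $r_0=1$ and $r_h=\lambda_1\cdots\lambda_h$. For $1\le h<L$,
$$r_h=k_1\cdots k_h\,\frac{w(-\Delta_0)}{w(\Delta_h)}\prod_{j=1}^{h-1}\frac{w(-\Delta_j)}{w(\Delta_j)}.$$
We have $k_1\cdots k_h\le2^{\sqrt h}$, and the middle ratio is at most $Ce^{2\beta}$ by (1). To the last product we apply (2) with $B=2$ and $K=(h-1)/5$. This gives
$$r_h\le Ce^{4\beta-\gamma h/6}.\tag{4}$$

Define $g(h)=\sum_{j=h}^{L-1}r_j$, so that $0\le g\le g(0)\le Ce^{4\beta}$. Since $r_h=\lambda_hr_{h-1}$, the expected one-round change of $g$ for a lone token is zero at every height $1\le h<L$. At the root it is at most $r_{L-1}$.

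*Step 2: arbitrary profiles.* Let $F(a)=\sum_vg(h_v)x_v$ and $\eta=e^{-12\beta}$. The edges that switch in one round form a matching, so their effects on $F$ add. Let $\alpha_v(a)$ be the expected number of annihilations involving $v$ in the next two rounds, starting from $a$.

We claim that the moves of a token at a non-leaf $v$ contribute at most
$$Cg(0)\big(\eta+\alpha_v(a)\big)+r_{L-1}\mathbf 1\{v\text{ is the root}\}\tag{5}$$
to the expected change of $F$. There are three cases.

(i) *A neighbor of $v$ is occupied.* With probability at least $c$, the edge between them is active and the at most four edges coupled to it are inactive. Thus $\alpha_v(a)\ge c$. A move changes $F$ by at most $g(0)$, so (5) holds.

(ii) *No neighbor is occupied, $h_v=2$, and the leaf below $v$ is occupied.* A move down raises $H$ by 12, so it has probability at most $\eta$. A move up lowers $F$.

(iii) *All other situations.* The edges at $v$ are active with the same probabilities as for a lone token. Call an edge *outer* if it contains a neighbor of $v$ but not $v$. There are at most six outer edges. Given that none is active, the token moves as a lone token does. It therefore suffices to show that each outer edge $e=v'v''$, with $v'$ adjacent to $v$, is active with probability $p_e\le\eta+C\alpha_v(a)$.

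If $v''$ is empty, then switching $e$ is a creation, and $p_e\le\eta$. Suppose that $v''$ is occupied. With probability at least $cp_e$, the edge $e$ is active and all other edges at $v,v',v''$ are inactive. After such a round, both $v$ and $v'$ are occupied. As in (i), they annihilate in the next round with probability at least $c$. Thus $\alpha_v(a)\ge cp_e$, which proves the claim.

It remains to consider the other switches. Creations contribute at most $Cg(0)M\eta$, and annihilations do not raise $F$. A token that moves off a leaf changes $F$ by $-r_0=-1$. If the parent of the leaf is empty, this happens with probability at least $\kappa p(7)\ge ce^{-7\beta}$. Let $Z(a)$ be the number of occupied leaves with an empty parent. For the next profile $a^+$ we obtain
$$\mathbb E[F(a^+)-F(a)]\le-ce^{-7\beta}Z(a)+Ce^{4\beta}\Big(M\eta+\sum_v\alpha_v(a)\Big)+r_{L-1}.\tag{6}$$

*Step 3: summing over time.* There are no tokens initially, so annihilations never outnumber creations. The expected number of creations in $t+1$ rounds is at most $35M\eta(t+1)$. Each annihilation involves two vertices and lies in at most two of the two-round windows. Hence
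$$\sum_{s<t}\sum_v\mathbb E\,\alpha_v(a(s))\le CtM\eta.$$
We sum (6) over $s<t$ and use (4), $F(a(0))=0$ and $F\ge0$. This yields
$$\frac1t\sum_{s<t}\mathbb E\,Z(a(s))\le Ce^{-\beta}M+Ce^{11\beta-\gamma L/6}\le Ce^{-\beta}M.$$
Finally, $H\ge M-Z$ by (3). ∎

The constant in Theorem 3.2 does not depend on $d$. Thus the stationary loss per leaf tends to zero if $\epsilon\to0$ first, but it is at least 1 in the limit if $d\to\infty$ first.

### C. Exponentially Small Noise: A Counter

The tree accumulates the bias over $O(n)$ steps. To accumulate it over exponentially many steps, we build a binary counter that recovers from arbitrary errors.

Let $m=2\ell$ and $n=6m=12\ell$. There is one agent for each *level* $k\in\{0,\dots,m-1\}$ and each $j\in\mathbb Z_6$, with action $y_{k,j}\in\{0,1\}$. Put $S_k=\{j:y_{k,j}=1\}$, and fix $S_m=\{0\}$. For $j\in S_{k+1}$, those of $2j$ and $2j+1$ that lie in $S_k$ are the *children* of $j$, and $j$ is their *parent*.

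With $Y_{k,j}=y_{k+1,j}+y_{k+1,j+3}$, define
$$V=4\sum_{k<m}\#\{\text{non-consecutive pairs in }S_k\}+\sum_{k<m}\sum_{j=0}^2(Y_{k,j}-y_{k,2j})(Y_{k,j}-y_{k,2j+1}),$$
$$W_0=\sum_{j=0}^2y_{0,2j+1}(1+y_{0,2j}),\qquad W_1=\sum_{k=\ell}^{m-1}\sum_{j=0}^2y_{k,2j+1},$$
$$H=11V+W_0+W_1.\tag{7}$$
Here "consecutive" is meant modulo 6. Each product in $V$ is nonnegative, since its factors are integers that differ by at most one. Expanded into monomials, (7) defines a local game with pairwise terms. One switch changes $W_0+W_1$ by at most 2.

We call a profile *legal* if $V=0$. For $0\le x<2^m$, let $[x]$ be the legal profile with $S_k=\{\lfloor x/2^k\rfloor \bmod 6\}$ for all $k$. Then $H([0])=0$, and $W_1([x])$ counts the ones among the upper $\ell$ binary digits of $x$.

**Lemma 3.3.** *The legal profiles form an induced path $z_0,\dots,z_N$ in the hypercube, which visits $[0],[1],\dots,[2^m-1]$ in this order. Along this path:*

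1. *The increments of $H$ lie in $\{-1,0,1,2\}$, and an increment of 2 occurs between $[x]$ and $[x+1]$ for every even $x$.*
2. *$W_1$ increases only between $[x-1]$ and $[x]$ with $2^\ell\mid x$. It does so once for each such $x$, by 1.*
3. *$H\ge\ell$ from $[2^m-2^\ell]$ onward, and $H(z_N)=\ell+1$.*

*Proof.* Suppose that no level contains a non-consecutive pair. Then $|S_k|\le2$ and $Y_{k,j}\le1$. In this case $V$ counts the childless elements of $S_1,\dots,S_m$, plus the *sibling pairs* $S_k=\{2j,2j+1\}$ that have no parent.

It follows that a profile is legal exactly when it obeys the following rules. If $S_{k+1}=\{j\}$, then $S_k$ is one of
$$\{2j-1,2j\},\quad\{2j\},\quad\{2j,2j+1\},\quad\{2j+1\},\quad\{2j+1,2j+2\}.\tag{8}$$
If $S_{k+1}=\{j,j+1\}$, then $S_k=\{2j+1,2j+2\}$.

We show by downward induction that the legal choices of $(S_m,\dots,S_k)$ form an induced path, along which $S_k$ advances through $\dots,\{j\},\{j,j+1\},\{j+1\},\dots$ and pauses only at pairs. This is trivial for $k=m$. When level $k$ is added, a vertex with $S_{k+1}=\{j\}$ is replaced by the five vertices in (8), which form an induced path. Every other vertex has exactly one extension. The first set in (8) is the one forced by $S_{k+1}=\{j-1,j\}$, and the last is the one forced by $S_{k+1}=\{j,j+1\}$. So the pieces join end to end, with no other adjacencies. The construction also shows that the profiles $[x]$ occur in increasing order.

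Let $2^v$ be the largest power of 2 dividing $x$. We can pass from $[x-1]$ to $[x]$ by adding the new elements at levels $0,\dots,v$ and then removing the old ones at levels $v,\dots,0$. All intermediate profiles are legal, so this is the route of the path. The only odd element added is the one at level $v$. Similarly, before $[0]$ the path only removes the elements $-1$. After $[2^m-1]$ it only adds the even elements $2^{m-k}$.

Finally, as $S_0$ runs through $\{2j\}$, $\{2j,2j+1\}$, $\{2j+1\}$, $\{2j+1,2j+2\}$, $\{2j+2\}$, the term $W_0$ takes the values $0,2,1,1,0$. The three statements follow. ∎

**Lemma 3.4.** *From any profile, a legal profile can be reached by at most $7m$ switches, none of which increases $H$.*

*Proof.* Removing an element never increases $W_0$ or $W_1$. We show that every illegal profile other than $y=0$ has an element whose removal does not increase $V$.

If some level contains a non-consecutive pair, remove one member of that pair. The first sum in $V$ drops by at least 4. The product in which the element occurs as a child rises by at most 2. The product in which it occurs as a parent rises by at most 1.

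Otherwise, $V$ is the count described in the previous proof. If there are sibling pairs, remove one member of the lowest one. A parent of this pair keeps a child, and no sibling pair loses its parent.

If there are no sibling pairs either, then $V$ is the number of childless elements. Removing a childless element of $S_1,\dots,S_{m-1}$ makes at most one other element childless. Removing a parentless element of $S_0,\dots,S_{m-1}$ makes none childless. Suppose that neither kind exists. Following parents from any element shows that the element of $S_m$ has a child. Then $V=0$, a contradiction.

After at most $6m$ removals, we therefore reach a legal profile or $y=0$. From $y=0$, add the element 0 at levels $m-1,\dots,0$ in turn. The loss equals 11 until the last switch, which produces $[0]$. ∎

**Theorem 3.5.** *Let $n=12\ell$ be large, let $n^3\le\beta\le2^{n/13}$, and put $T=\lceil e^{7\beta}\rceil$. Run the synchronous algorithm on (7) with any coupling that couples interacting agents. Then*
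$$\Pr\big(H(a(t))\ge n/12\big)\ge1-3e^{-\beta}.$$
*This holds for all $t\ge T$ from every initial profile, and for all $t\ge0$ from $z_N$.*

*Proof.* Consider a *censored* chain, in which an agent is never active if its switch would turn a legal profile into an illegal one. Such a switch raises $H$ by at least 9. By (1), the original and censored chains can be coupled to agree for $T$ rounds, except with probability $Tne^{-9\beta}\le e^{-\beta}$. We now study the censored chain.

*Reaching the path.* Each switch in Lemma 3.4 occurs, with all other agents inactive, with probability at least $c\kappa^n$. Hence the expected time to reach a legal profile is at most $e^{Cn^2}$.

*Motion along the path.* At an interior profile $z_s$, only the two agents $i,j$ that lead to $z_{s\pm1}$ can be active. The profile $z_s^{ij}$ is illegal, because an induced path contains no 4-cycle. The mixed difference of $H$ is therefore at least $11-1>0$. So $i$ and $j$ interact and are coupled, and the censored chain on the path is a birth-and-death chain.

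Let $\nu$ be its reversible measure, and put $\Delta_s=H(z_{s+1})-H(z_s)$. Lemma 3.1(a) gives
$$\nu_sD_sw(\Delta_s)=\nu_{s+1}D_{s+1}w(-\Delta_s),\qquad D_s\in[1/4,1].$$
At the two ends, the missing agent is treated as having activation probability zero. Thus for $r<s$,
$$\frac{\nu_r}{\nu_s}\le4\prod_{k=r}^{s-1}\frac{w(-\Delta_k)}{w(\Delta_k)}.\tag{9}$$

*Reaching $z_N$.* Suppose that $W_1$ increases $u$ times between $z_r$ and $z_s$. By Lemma 3.3, the increments sum to at most $u+2$, and at least $(u-1)2^{\ell-1}$ of them equal 2. For large $n$ we have $\gamma2^{\ell-1}\ge\beta+1$. Then (2) and (9) give $\nu_r/\nu_s\le4e^{3(\beta+1)}$, where we take $K=0$ if $u=0$.

Every upward probability is at least $ce^{-2\beta}$. By F1 and $N\le 2^n$, the expected time to reach $z_N$ from any profile is at most
$$e^{Cn^2}+CN^2e^{5\beta}\le e^{6\beta}.$$
By Markov's inequality, $z_N$ is reached by time $T$ except with probability $e^{-\beta}$.

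*Staying near $z_N$.* If $H(z_r)<\ell$, then $z_r$ precedes $[2^m-2^\ell]$. The increments from $z_r$ to $z_N$ then sum to at most $\ell+1$, and at least $2^{\ell-1}$ of them equal 2. By F1, (2) and (9), the chain started at $z_N$ has $H<\ell$ at any given time with probability at most
$$4N\exp\big((\beta+1)(\ell+1)-\gamma2^{\ell-1}\big)\le e^{-\beta}.$$

Adding the three error probabilities proves the claim at time $T$ from every profile, and at all times up to $T$ from $z_N$. For $t>T$, apply the first of these statements from time $t-T$. ∎

### D. Impact on the Convergence Time

We now combine the two constructions in a single game.

**Theorem 3.6.** *For every large $n$, there are a local game with $n$ agents and a profile $a^\circ$, neither depending on $q$, $\kappa$ or $\epsilon$, with the following properties.*

1. *For every $\epsilon\in(0,1]$ and every initial profile, the asynchronous algorithm has $\bar H_t\le\epsilon n$ for all $t\ge n^{C/\epsilon}$.*
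2. *For every $\epsilon>0$, the synchronous algorithm with the natural coupling, started at $a^\circ$, has $\bar H_t\ge cn$ for all $t\le\exp(2^{n/40})$.*
3. *If $\epsilon\ge2^{-n/40}$, the bound in 2 holds for all $t$. In particular, $\mathbb E_{\mu'}H\ge cn$.*

*Proof.* Take the disjoint union of the following games:

- the largest tree game with $35M\le n/3$, so that $M>n/210$;
- $\lfloor n/(3n')\rfloor$ small counters with $n'=12\lfloor n^{1/4}\rfloor$ agents each;
- one large counter with $12\lfloor n/36\rfloor$ agents.

Any remaining agents have utility zero. Let $a^\circ$ equal $z_N$ on each counter and 0 elsewhere.

*Parts 2 and 3.* Under the synchronous algorithm, the components evolve independently and their nonnegative losses add. Choose a constant $\beta_1\ge\max(\beta_0,2)$ such that Theorem 3.2 gives $\bar H_t\ge M/2$ when $\beta_1\le\beta\le\gamma L/72$. There are five ranges of $\beta$.

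- If $\beta\le\beta_1$, each non-leaf vertex holds a token after any round with probability at least $c$. Indeed, an occupied vertex stays occupied when its edges are inactive. An empty vertex becomes occupied when one of its edges is active and the edges coupled to that edge are inactive. The initial loss of the tree is $M$, so $\bar H_t\ge cM$.
- If $\beta_1\le\beta\le\gamma L/72$, Theorem 3.2 gives $\bar H_t\ge M/2$.
- If $\gamma L/72\le\beta\le n^3$, then $(n')^3\le\beta\le2^{n'/13}$. By Theorem 3.5, each small counter has expected loss at least $n'/24$ at all times.
- If $n^3\le\beta\le2^{n/40}$, Theorem 3.5 applies in the same way to the large counter.
- If $\beta>2^{n/40}$ and $t\le\exp(2^{n/40})$, the tree stays at $a=0$ except with probability $tne^{-12\beta}\le1/2$. Hence $\bar H_t\ge M/2$.

The first four cases hold for all $t$. This proves parts 2 and 3.

*Part 1.* The entropy of $\mu$ equals $\beta\,\mathbb E_\mu H+\log\sum_ae^{-\beta H(a)}$. It is at most $n\log2$, and the sum is at least 1. So $\mathbb E_\mu H\le\epsilon n\log2$.

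For the convergence rate we use the cutwidth argument of [15]. Order the agents component by component, with each counter ordered by level and the tree edges in depth-first order. Any cut in this order splits $O(\log n)$ terms. For the tree, this holds because a vertex with edges on both sides of the cut is either the current vertex of the search or one of its at most $d$ branching ancestors.

Join $x$ to $y$ by correcting the coordinates in this order. If this path switches agent $i$ at $z$, then $z=(y_{<i},x_{\ge i})$. Given this transition, the profile $\tilde z=(x_{<i},y_{\ge i})$ determines $(x,y)$. Unsplit terms cancel in $H(x)+H(y)-H(z)-H(\tilde z)$, so
$$\mu(x)\mu(y)\le n^{C\beta}\mu(z)\mu(\tilde z).$$
Every single switch has probability at least $ce^{-C\beta}/n$. Since $\beta\ge1$, F2 applies with $\varrho=n^{C\beta}$.

We also have $\min\mu\ge e^{-C\beta n}$. So the lazy chain is within $n^{-\beta}$ of $\mu$ after $s\le n^{C\beta}$ steps. These lazy steps amount to a random number, at most $s$, of ordinary steps. Applying them to the time average of the first $t$ distributions changes that average by at most $s/t$. Hence the average is within $s/t+n^{-\beta}$ of $\mu$. Since $H\le Cn$, for $t\ge sn^\beta$ we obtain
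$$\bar H_t\le\epsilon n\log2+Cn^{1-\beta}\le\epsilon n.$$
The last inequality holds for large $n$ because $\beta n^{-\beta}\le1/n$. ∎

### E. A Sufficient Noise Level

The exponential dependence in Theorem 3.6 is optimal up to the constant in the exponent. To show this, we make the proof of the main theorem of [1] quantitative. We combine its replacement of simultaneous moves by sequential ones with F3, in the manner of entrywise perturbation bounds such as [16].

**Theorem 3.7.** *Consider any finite game, possibly with constrained actions, and any valid coupling. Suppose that each agent's intention depends only on its current action, its feasible actions and their utilities, and that the asynchronous chain is irreducible. Then for all $a$,*
$$R^{-1}\le\frac{\mu'(a)}{\mu(a)}\le R,\qquad R=\Big(\frac{|A|}{(1-\kappa)\kappa^{n-1}}\Big)^{|A|}.$$
*In particular, for a binary game with an integer potential and a policy as in Section II-B, $\beta\ge Cn2^n$ implies $\mu'(H>0)\le e^{-\beta/2}$.*

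*Proof.* Let $P$ and $P'$ be the asynchronous and synchronous transition matrices. For $a\ne b$, put $Q(a,b)=nP(a,b)$. If $a$ and $b$ differ in one agent, this is the probability that the agent intends the move. Otherwise it is zero. Thus $Q\le1$.

Let $\tau(a)$ and $\tau'(a)$ be the tree sums in F3 for $Q$ and $P'$. They are proportional to $\mu(a)$ and $\mu'(a)$. With $\delta=(1-\kappa)\kappa^{n-1}$ we have $P'(a,b)\ge\delta Q(a,b)$, so $\tau'(a)\ge\delta^{|A|}\tau(a)$.

For the other direction, suppose that $P'(b,b')>0$. The agents who move in this transition are pairwise uncoupled at $b$. Performing their moves one at a time therefore leaves their intention probabilities unchanged. So $P'(b,b')$ is at most the product of $Q$ along a path from $b$ to $b'$.

Given a tree of positive $P'$-weight directed toward $a$, replace each edge by such a path. Every state can reach $a$ along these paths, so their union contains a spanning tree directed toward $a$. Since $Q\le1$, the weight of the original tree is at most the $Q$-weight of the new one, which is at most $\tau(a)$. There are at most $|A|^{|A|}$ trees, so $\tau'(a)\le|A|^{|A|}\tau(a)$.

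Normalizing gives the first claim. The second follows from $\log R\le Cn2^n$ and $\mu(H>0)\le2^ne^{-\beta}$. ∎

## IV. Example: Distributed Graph Coverage

In the graph coverage game [17], $n$ robots occupy nodes of a connected graph with nonnegative node values. A robot covers the nodes within distance one of its position. These nodes also form its set $C_i(a)$ of feasible next positions. The potential $\phi$ is the total value covered, and a robot's utility is the value that it alone covers.

Under BLLL, a robot draws a uniform element of $C_i(a)$. It intends to move there with probability $1/(1+e^{-\beta\Delta\phi})$, where $\Delta\phi$ is the resulting change of the potential. The synchronous version in [1, Alg. 3] couples robots within distance four of each other.

**Theorem 4.1.** *For every large multiple $n$ of 12, there is a coverage game with $n$ robots, $O(n)$ nodes and bounded integer values such that the following holds whenever $n^3\le\beta\le2^{n/13}$. In stationarity, asynchronous BLLL is optimal with probability at least $1-e^{-\beta/2}$. Its synchronous version covers at most a fraction $1-c$ of the optimal value with probability at least $1-5e^{-\beta}$.*

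*Proof. Construction.* A *pattern* prescribes the actions of one or two agents of the counter. Up to an additive constant, each monomial of (7), with its coefficient, is a nonnegative integer combination of the indicators of patterns on its agents. Hence
$$H(a)=\text{const}+\sum_\pi\omega_\pi\mathbf 1\{a\text{ agrees with }\pi\},$$
where the weights $\omega_\pi\ge0$ are bounded and each agent occurs in boundedly many patterns. Build a graph as follows.

- For each agent $i$, take two adjacent nodes $v_{i,0},v_{i,1}$, called its *station*. Add two *anchors*, each adjacent exactly to these two nodes. The four nodes form *block* $i$.
- For each pattern $\pi$, take a node of value $\omega_\pi$. Join it to $v_{i,1-x}$ whenever $\pi$ prescribes $a_i=x$.
- Join a hub to each $v_{i,0}$ through a separate intermediate node.
- Add pendant nodes so that all station nodes have the same bounded degree $D_0-1$.

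Let the integer $b\ge1$ bound the total value of the pattern nodes within distance one of any node. Anchors have value $8b+4$, and the nodes that are neither anchors nor pattern nodes have value zero.

Let $J$ be the number of covered anchors. Then $J=2n$ exactly when each station holds one robot. We call such a profile *settled*, and read it as a counter profile by setting $a_i=x$ when $v_{i,x}$ is occupied. The node of $\pi$ is then covered exactly when $a$ disagrees with $\pi$. So $\phi=\text{const}-H$ on settled profiles.

*Censoring.* A move that lowers $J$ lowers $\phi$ by at least $7b+4$. Consider the censored chain in which no robot is active for such a move. Robots that move simultaneously are at distance at least five, so their effects on $J$ add. Hence $J$ never decreases in the censored chain.

*Settling.* We claim that if $J<2n$, then at most seven uncensored moves increase $J$. Take a block $i$ with an uncovered anchor. If it contains a robot, that robot steps into the station.

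Otherwise, either some robot is outside all blocks or some block contains two robots. In the latter case, let one of the two step into the station if it is not already there. In both cases there is now a robot whose removal would uncover no anchor. It walks toward $v_{i,0}$, which is at distance at most six, and stops as soon as $J$ increases. This proves the claim.

Each of these moves lowers $\phi$ by at most $b$. It therefore occurs, with all other robots inactive, with probability at least $e^{-b\beta-Cn}$. The expected time to settle is thus at most $14n\,e^{7b\beta+Cn}\le e^{(7b+1)\beta}$. So the censored chain settles by time $T_1=\lceil e^{(7b+2)\beta}\rceil$, except with probability $e^{-\beta}$.

*After settling.* The censored chain now evolves exactly as the synchronous algorithm on the counter, with $q(x)=1/(D_0(1+e^{-x}))$. Interacting agents share a pattern node, so their robots are within distance four and are coupled. By Theorem 3.5, at time $T_1+T$ the covered value is at least $n/12$ below that of $[0]$, except with a further probability $3e^{-\beta}$.

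The censored and original chains can be coupled to agree until then, except with probability
$$(T_1+T)\,n\,e^{-(7b+4)\beta}\le e^{-\beta}.$$
These bounds hold from every initial profile, and hence in stationarity. The optimal value is $O(n)$, so the synchronous claim follows.

*The asynchronous algorithm.* Asynchronous BLLL is reversible for the measure $e^{\beta\phi(a)}\prod_i|C_i(a)|$. Since $\phi$ is integer valued, the suboptimal profiles have total probability at most $(Cn)^{2n}e^{-\beta}\le e^{-\beta/2}$. ∎

## V. Conclusion

Priority based synchronization preserves the stochastically stable states, but in binary games with integer potentials, the worst-case noise level at which these states dominate is $2^{-\Theta(n)}$. The competition among would-be movers gives each step a bounded bias, and a bounded-degree game can accumulate this bias over exponentially many steps. Polynomial-time learning can then become doubly exponential, however the noise is tuned.

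These are worst-case results, and they are consistent with the speed-up observed in [1]. The finite-time lower bound concerns time-invariant noise and a specified initial profile, whereas the stationary bounds do not depend on the initial profile. The coverage example has one node of high degree and requires $\epsilon\le n^{-3}$. We leave open whether a comparable loss occurs for coverage on grids at constant noise.
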